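# Exact Limits of Fixed-Horizon Damping Estimation in the Bivariate Integral Fractional Ornstein–Uhlenbeck Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The multidimensional integral fractional Ornstein–Uhlenbeck (mifOU) process assigns a damping parameter to each coordinate of an animal trajectory. We determine how far correlation between two coordinates can improve its estimation. The Hurst parameters satisfy $H_1<H_2$, and positions are observed without error at $n$ equally spaced times on a fixed horizon $T$. For a fixed correlation inside the admissible region, the minimax quadratic risk does not vanish. It does vanish as the correlation approaches the boundary, and we find its exact asymptotic value for the damping of the rougher coordinate, the other parameters being known. Let $\varepsilon$ be one minus the squared normalized correlation. On sufficiently fine grids the risk is asymptotic to $3\varepsilon\log(1/\varepsilon)/T^2$. On the boundary it is asymptotic to an explicit multiple of $n^{-3-2H_1}(\log n)^{4+2H_1}$. A single formula covers the transition. If the two damping parameters differ, their difference can be estimated at the same rate with all marginal parameters unknown, given a bound on $\varepsilon$.

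## 1. Introduction

Tracking devices record positions, but continuous-time movement models are usually specified through velocity. A central quantity in these models is the damping parameter, whose reciprocal is the relaxation time of the velocity. It appears in the correlated velocity model of Johnson et al. (2008) and in the fractional extension of Ramírez González and Sun (2023).

Ramírez-González et al. (2026) coupled several such coordinates through a well-balanced multivariate fractional Brownian motion and characterized the admissible correlations. In their simulations, refining the grid on a fixed horizon improves estimation of the correlation. Damping is estimated much less precisely: in their joint fit, a true value of 7 has a 99% interval of $(6.14,11.05)$. They give no asymptotic theory for estimation. It is therefore natural to ask how much dependence between coordinates can contribute to the estimation of damping.

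For nondegenerate models, fixed-domain theory is discouraging. The range of an Ornstein–Uhlenbeck or Matérn process on an interval cannot be estimated consistently when the variance is unknown (Ying, 1991; Zhang, 2004). Velandia et al. (2017) and Bachoc et al. (2022) obtained bivariate counterparts. The latter assume that the eigenvalues of the spectral matrix are comparable, which excludes both unequal smoothness and perfect coherence. For scalar Matérn fields, consistency requires dimension at least four (Anderes, 2010; Pillai, 2026). We know of no minimax result for a damping or range parameter near perfect coherence.

In this article, we solve that problem for two mifOU coordinates with distinct Hurst parameters, observed without error on a regular grid. With the other parameters known, we prove a lower bound for every estimator of the rougher coordinate's damping and attain it, constant included. The result holds for every manner in which the correlation may approach the boundary. On the boundary, the error decreases faster than $n^{-3/2}$. With all marginal parameters unknown, distinct dampings and a known bound on the distance to the boundary, the same rate is attained for the difference of the dampings.

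On the boundary, one driving noise is a fractional derivative of the other. This relation is nonlocal, so the unobserved path outside $[0,T]$ can imitate a change in damping. That exterior data can approximate arbitrary functions is due to Dipierro et al. (2017) and Ghosh et al. (2020). The exponential cost of doing so, and its connection with the Hilbert transform and analytic continuation, were studied by Rüland and Salo (2018) and García-Ferrero and Rüland (2020). We borrow these ideas, together with the exponentials that diagonalize the finite Hilbert transform (Koppelman and Pincus, 1959). The exact risk requires locating the frequency at which imitation becomes too costly, and combining it with the sampling error.

Section 2 states the results, and Section 3 concludes. Appendix A contains two analytic lemmas. Appendices B and C prove the lower and upper bounds, and Appendix D treats unknown marginal parameters.

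## 2. Damping estimation in the bivariate mifOU process

### 2.1. Model definition and distance to the boundary

For $j=1,2$, let
$$
\mu_j(t)=\int_0^t v_j(s)\,ds,\qquad dv_j=-\beta_jv_j\,dt+\sigma_j\,dW_j,\qquad v_j(0)=0,
$$
with $\beta_j,\sigma_j>0$. The centered Gaussian driver has covariance
$$
\mathbb E[W_i(s)W_j(t)]=\frac{\rho_{ij}}2\left(s^{H_i+H_j}+t^{H_i+H_j}-|t-s|^{H_i+H_j}\right),
$$
where $\rho_{jj}=1$ and $\rho_{12}=\rho_{21}=\rho$. Put
$$
\Gamma_{ij}=\Gamma(H_i+H_j+1)\sin\frac{\pi(H_i+H_j)}2,\qquad z=\frac{\Gamma_{12}\,\rho}{\sqrt{\Gamma_{11}\Gamma_{22}}},\qquad \varepsilon=1-z^2 .
$$
The covariance is valid exactly when $|z|\le1$ (Lavancier et al., 2009; Ramírez-González et al., 2026, Lemma 1). The boundary of the admissible region is thus $\varepsilon=0$.

Fix $T>0$ and $0<H_1<H_2<1$. Both positions are observed at $t_k=k\Delta$, $k=1,\dots,n$, where $\Delta=T/n$.

### 2.2. Exact minimax risk

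Suppose first that only $\beta_1$ is unknown. For a compact interval $\mathcal B\subset(0,\infty)$ of positive length, define
$$
\mathcal R_n=\inf_{\widehat\beta}\ \sup_{\beta_1\in\mathcal B}\mathbb E(\widehat\beta-\beta_1)^2 .
$$

**Proposition 1.** *If $z$ is fixed and $|z|<1$, then $\liminf_n\mathcal R_n>0$.*

This agrees with the classical theory. Now let $\varepsilon$ depend on $n$. With $\zeta$ the Riemann zeta function, set
$$
a=3+2H_1,\qquad c_a=\frac{2\zeta(a)}{(2\pi)^a},\qquad L=\log\frac1{\varepsilon+n^{-a}},\qquad w(t)=\frac{t(T-t)}T,
$$
and define
$$
\varepsilon_\omega=\varepsilon+c_a|\omega\Delta|^a,\qquad
\mathcal I_n=\frac1\pi\int_0^T\int_{L/\{2\pi w(t)\}}^\infty\frac{d\omega\,dt}{\omega^2\,\varepsilon_\omega}.
$$

**Theorem 1.** *For every sequence $\varepsilon=\varepsilon_n\ge0$ tending to zero,*
$$
\mathcal R_n\,\mathcal I_n\longrightarrow1 .
$$

The formula has a simple reading. At frequency $\omega$, damping produces a relative signal of size $1/\omega$. It competes with noise of relative variance $\varepsilon_\omega$, caused by imperfect correlation and by aliasing. At time $t$, frequencies below $L/\{2\pi w(t)\}$ contribute nothing to leading order, because the unobserved path can imitate them.

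The substitution $\omega=Lu$ and dominated convergence give the following consequences.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$
\mathcal R_n\asymp r_n^2:=\varepsilon L+L^{a+1}n^{-a}.
$$
*If $\varepsilon\,(n/\log n)^a\to\infty$, then*
$$
\mathcal R_n\sim\frac{3\,\varepsilon\log(1/\varepsilon)}{T^2}.
$$
*If $\varepsilon=0$, then, with $\mathrm B$ the beta function,*
$$
\mathcal R_n\sim\frac{(a+1)\zeta(a)}{(2\pi)^{2a}\,\mathrm B(a+2,a+2)\,T^2}\,\frac{(a\log n)^{a+1}}{n^a}.
$$

The constant 3 does not depend on any marginal parameter. Nor does the boundary require $|\rho|$ to be near one. For $(H_1,H_2)=(0.1,0.9)$, one of the simulation designs of Ramírez-González et al. (2026), it lies at $|\rho|\approx0.383$. At that correlation the optimal root mean squared error has order $n^{-1.6}(\log n)^{2.1}$. At any fixed smaller value of $|\rho|$, it stays bounded away from zero.

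### 2.3. Estimation with unknown marginal parameters

**Theorem 2.** *Let $\Theta$ be a compact set of values of $(\sigma_1,\sigma_2,\beta_1,\beta_2,H_1,H_2)$ on which $H_1<H_2$ and $\beta_1\ne\beta_2$. Let $\varepsilon_n\ge0$ tend to zero, and compute $L$ and $r_n$ from $\varepsilon_n$ and $H_1$. There are estimators, depending only on the data, $\Theta$ and $\varepsilon_n$, such that*
$$
(\widehat\beta_1-\widehat\beta_2)-(\beta_1-\beta_2)=O_P(r_n),\qquad \widehat\beta_j-\beta_j=O_P(Lr_n),
$$
*uniformly over $\Theta$ and all correlations with $1-z^2\le\varepsilon_n$. If $\Theta$ contains a segment along which only $\beta_1$ varies, no estimator of $\beta_1-\beta_2$ has error $o_P(r_n)$ uniformly.*

Since $Lr_n\to0$, both damping parameters are consistently estimable. We do not claim that the rate $Lr_n$ is optimal.

## 3. Conclusions

For two coordinates with distinct Hurst parameters and error-free regular observations, we have found the exact limit of what correlation can contribute to fixed-horizon damping estimation. A fixed interior correlation cannot give uniform consistency. Correlations approaching the boundary can, at a rate whose logarithmic factor comes from the nonlocality of the well-balanced driver.

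The estimators used here are least squares estimators. Whether maximum likelihood attains the bound remains open, as do the cases of measurement error, irregular grids and more than two coordinates.

## Appendix A. Spectral representation and analytic lemmas

Write $H=H_1$, $\alpha=H_2-H_1\in(0,1)$ and $q=\varepsilon+n^{-a}=e^{-L}$. By a change of sign, assume $z\ge0$. Except in the proof of Proposition 1, $\varepsilon\to0$ and $n$ is large.

Positive constants $c,C$ may change between lines and are uniform on compact parameter sets. The symbol $O(L^{-\infty})$ means $O(L^{-p})$ for every $p$, and $O(n^{-\infty})$ is analogous. For random variables, such bounds refer to $L^2(P)$. Since $L\le a\log n$, both $q^c$ and $n^{-c}$ are $O(L^{-\infty})$.

Let $e_\nu(t)=e^{i\nu t}$ and $\widehat u(\nu)=\int ue_{-\nu}$. Let $M(D)$ be the Fourier multiplier with symbol $M(\nu)$, and put $\Lambda^\alpha=|D|^\alpha$. Norms in the frequency variable use $d\nu/2\pi$.

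Denote by $G_\beta u$ the solution of $y''+\beta y'=u$ with $y(0)=y'(0)=0$. Then
$$
G_\beta e_\nu(t)=\frac1{\beta+i\nu}\left(\frac{e^{i\nu t}-1}{i\nu}-\frac{1-e^{-\beta t}}\beta\right).\tag{A.1}
$$
Let $Z_0,Z_2$ be independent Hermitian Gaussian white noises with control measure $d\nu/2\pi$, and put $Z_1=zZ_2+\sqrt\varepsilon Z_0$. The normalized positions $X_j=\mu_j/(\sigma_j\sqrt{\Gamma_{jj}})$ have the joint representation
$$
X_j(t)=\int G_{\beta_j}e_\nu(t)\,|\nu|^{1/2-H_j}\,dZ_j(\nu).\tag{A.2}
$$
This follows from $\int(1-\cos\nu t)|\nu|^{-1-h}d\nu=\pi|t|^h/\{\Gamma(h+1)\sin(\pi h/2)\}$.

The substitution $\omega=Lu$ shows that $\mathcal I_n\asymp r_n^{-2}\ge cL^{-1-a}/q$. It also shows that, for $U\subset[0,T]\times\{|u|\ge c\}$,
$$
\iint_{(t,\omega/L)\in U}\frac{d\omega\,dt}{\omega^2\varepsilon_\omega}\le C\,\mathcal I_n\iint_U\frac{du\,dt}{u^2}.\tag{A.3}
$$

For a bounded interval $J=(t_-,t_+)$ and $t\in J$, define
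$$
x(t)=\log\frac{t-t_-}{t_+-t},\qquad w_J(t)=\frac1{x'(t)}=\frac{(t-t_-)(t_+-t)}{|J|},
$$
$$
\chi(x)=e^{-x^2}(1+\cosh x),\qquad F_\xi(t)=\chi(x(t))\,e^{i\xi x(t)}.
$$
Extended by zero, $F_\xi$ is smooth on $\mathbb R$, with $\|F_\xi\|_{C^p}\le C_p(1+|\xi|)^p$.

**Lemma 1.**

*(a) There is a function $u$ vanishing on $J$ such that $\Lambda^\alpha u=F_\xi$ on $J$ and*
$$
\big\||\nu|^{H_2-1/2}\widehat u\big\|\le C(1+|\xi|)e^{\pi|\xi|}.
$$

*(b) Fix $\eta'\in(0,1)$ and $d>0$. If $\operatorname{dist}(s,J)\ge d$, then*
$$
|\Lambda^\alpha F_\xi(s)|+|(\Lambda^\alpha F_\xi)'(s)|\le Ce^{-(1-\eta')\pi|\xi|}(1+|s|)^{-1-\alpha}.
$$

**Proof.** (a) The function $x$ maps the plane slit along $\mathbb R\setminus J$ onto the strip $|\operatorname{Im}x|<\pi$. Moreover,
$$
1+\cosh x=\frac{|J|^2}{2(t-t_-)(t_+-t)}.
$$
Hence $F_\xi$ continues from $J$ to both half-planes. The continuations vanish to infinite order at $t_\pm$. They and their derivatives are bounded by $C(1+|\xi|)e^{\pi|\xi|}(1+|t|)^{-2}$.

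By the Paley–Wiener theorem, the boundary values $F^\pm$ have spectra in $\{\pm\nu\ge0\}$. The jump $j=F^+-F^-$ therefore vanishes on $J$, and $\operatorname{sgn}(D)j=F^++F^-$ equals $2F_\xi$ on $J$.

Write $j=j_-+j_+$, with supports to the left and right of $J$, and set
$$
\widehat{u_0}=(i\nu)^{-\alpha}\widehat{j_+}-(-i\nu)^{-\alpha}\widehat{j_-}.
$$
The two terms are one-sided fractional integrals directed away from $J$, so $u_0=0$ on $J$. Also,
$$
\Lambda^\alpha u_0=\cos\tfrac{\pi\alpha}2\,(j_+-j_-)-i\sin\tfrac{\pi\alpha}2\,\operatorname{sgn}(D)j,
$$
which equals $-2i\sin(\pi\alpha/2)F_\xi$ on $J$. This coefficient is nonzero because $H_1\ne H_2$, and we divide by it. Finally,
$$
|\nu|^{H_2-1/2}|\widehat{u_0}|\le|\nu|^{H-1/2}\big(|\widehat{j_+}|+|\widehat{j_-}|\big).
$$
The norm of the right side is controlled by the $L^1$ norms of $j_\pm$ and the $L^2$ norms of $j_\pm$ and $j_\pm'$.

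(b) Outside $\overline J$, $\Lambda^\alpha F_\xi(s)$ is a constant multiple of $\int_JF_\xi(t)|s-t|^{-1-\alpha}dt$. Use $x$ as the variable and shift the contour to $\operatorname{Im}x=(1-\eta')\pi\operatorname{sgn}\xi$. In the $t$-plane, the contour sweeps a compact region that meets $\mathbb R$ only in $\overline J$. The kernel $\{\pm(s-t)\}^{-1-\alpha}$ is holomorphic there, and it and its $s$-derivative are $O((1+|s|)^{-1-\alpha})$. On the new contour, $|e^{i\xi x}|=e^{-(1-\eta')\pi|\xi|}$ and $\chi$ is integrable. ∎

**Lemma 2.** *Let $\theta$ be supported in a fixed compact subset of $J$. Assume either that $\theta$ is bounded in every $C^p$ and $|\omega|\le KL$ with $K$ fixed, or that $\omega=0$ and $\|\theta\|_{C^p}\le C_pL^{1+3p/4}$. Then*
$$
\theta e_\omega=\int b(\xi)F_\xi\,d\xi,\qquad\int|b|\le L^C .
$$
*The contribution of any set of $\xi$ on which $|\xi-\omega w_J(t)|\ge cL$ for all $t\in\operatorname{supp}\theta$ is $O(L^{-\infty})$ in every $C^p$.*

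**Proof.** Apply Fourier inversion to $\theta e_\omega/\chi$ as a function of $x$. The phase in $b(\xi)$ is $\omega t(x)-\xi x$, with derivative $\omega w_J-\xi$. On the stated set, this derivative has modulus at least $c(L+|\xi|)$, and the higher derivatives are $O(L)$. Integrating by parts $p$ times gives $|b(\xi)|\le C_pL^{1+3p/4}(L+|\xi|)^{-p}$. The remaining $\xi$ lie in an interval of length $O(L)$, where $|b|\le CL$. ∎

## Appendix B. Proofs of the lower bounds

Let $X\in\mathbb R^{2n}$ be the vector of normalized observations, and write $G=G_{\beta_1}$. Define $\mathcal O:L^2\oplus L^2\to\mathbb C^{2n}$ by replacing $(dZ_2,dZ_0)$ in (A.2) with $(f,g)\,d\nu/2\pi$. Then $\Sigma=\operatorname{cov}(X)=\mathcal O\mathcal O^*$.

For a function $y$, put $\mathbf y=(y(t_1),\dots,y(t_n),0,\dots,0)$ and
$$
\mathfrak c(y)=(\mathbf y^*\Sigma^{-1}\mathbf y)^{1/2}=\min\{\|\ell\|:\mathcal O\ell=\mathbf y\}.
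$$
This is the cost of moving the first coordinate by $y$ while leaving the second unchanged.

Fix $\eta\in(0,1/4)$ and take $J=(-\eta,T+\eta)$. Call $u$ *slow* if it agrees on $[0,T]$ with a function $\theta e_\omega$ as in Lemma 2 for which $|\omega|w_J\le(1-\eta)L/2\pi$ on $\operatorname{supp}\theta$.

**Lemma 3.** *For large $n$, $\Sigma$ is positive definite, and*
$$
\mathfrak c(Gu)^2\le\varepsilon^{-1}\big\||\nu|^{H-1/2}\widehat u\big\|^2\qquad(u\in C_c^\infty(\mathbb R),\ \varepsilon>0),\tag{B.1}
$$
$$
\mathfrak c(y)^2\le C\Delta^{1-a}\sum_k|y(t_k)|^2,\tag{B.2}
$$
$$
\mathfrak c(Gu)=q^{-1/2}\,O(L^{-\infty})\qquad(u\text{ slow}).\tag{B.3}
$$

**Proof.** For (B.1), take $\ell=(0,\varepsilon^{-1/2}|\nu|^{H-1/2}\widehat u)$.

For (B.2), consider $\Phi=\sum_{j,k}p_{jk}X_j(t_k)$. By (A.1), its kernel with respect to $Z_2$ is
$$
\sum_{j=1}^2z_j\,\frac{|\nu|^{1/2-H_j}}{\beta_j+i\nu}\left(\frac{P_j(\nu)}{i\nu}+p_j^*\right),\qquad P_j(\nu)=\sum_kp_{jk}(e^{i\nu t_k}-1).
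$$
Here $z_1=z$, $z_2=1$, and the $p_j^*$ do not depend on $\nu$.

Evaluate the kernel at $\nu=s_m/\Delta$, where $s_m=\lambda+2\pi m$, $m=1,\dots,4$ and $\lambda\in[0,2\pi]$. By periodicity, $P_j$ takes the same value at all four points. Up to unimodular constants and factors $1+o(1)$, the four quantities $\Delta^{3/2+H_j}P_j$ and $\Delta^{1/2+H_j}p_j^*$ have coefficients $s_m^{-3/2-H_j}$ and $s_m^{-1/2-H_j}$.

The four exponents are distinct. This generalized Vandermonde matrix is therefore invertible, uniformly in $\lambda$. Summing over $m$, integrating over $\lambda$ and using Parseval's identity gives
$$
\operatorname{var}\Phi\ge c\sum_j\Delta^{2+2H_j}\sum_k|p_{jk}|^2 .
$$
This proves $\Sigma\succ0$. It also proves (B.2), since $\mathfrak c(y)^2=\sup|\sum_kp_{1k}y(t_k)|^2/\operatorname{var}\Phi$.

For (B.3), let $u_\xi$ be the function in Lemma 1(a). The pair $(z^{-1}|\nu|^{H_2-1/2}\widehat{u_\xi},0)$ moves the first coordinate by $GF_\xi$ and does not move the second on $[0,T]$. Thus $\mathfrak c(GF_\xi)\le C(1+|\xi|)e^{\pi|\xi|}$.

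Expand a slow function by Lemma 2. The part with $|\xi|\le(1-\eta/2)L/2\pi$ has cost at most $L^Cq^{-1/2+\eta/4}$. The remainder is $O(L^{-\infty})$ in $C^1$. The smaller of (B.1) and (B.2) bounds its cost by $q^{-1/2}O(L^{-\infty})$. ∎

For a centered vector $Y$ jointly Gaussian with $X$, define the seminorm
$$
\mathcal N(Y)=2^{-1/2}\big\|\Sigma^{-1/2}\,\mathbb E[YX^*+XY^*]\,\Sigma^{-1/2}\big\|_{\rm HS}.
$$
The Fisher information for $\beta_1$ is $\mathcal N(\partial X/\partial\beta_1)^2$.

**Lemma 4.** *Let $Y=\int_A\mathcal O\ell_\omega\,dZ_1(\omega)$, and let $\Pi$ be the orthogonal projection onto $\{(zh,\sqrt\varepsilon h):h\in L^2(A)\}$. Put $S^2=\int_A\|\ell_\omega\|^2d\omega/2\pi$ and $S_0^2=\int_A\|\Pi\ell_\omega\|^2d\omega/2\pi$. Then*
$$
\mathcal N(Y)^2\le S^2+SS_0\le2S^2 .
$$

**Proof.** Let $\mathcal T(f,g)=\int_A\ell_\omega\,(zf+\sqrt\varepsilon g)(\omega)\,d\omega/2\pi$. Then $\mathbb E[YX^*]=\mathcal O\mathcal T\mathcal O^*$ and $\mathcal T=\mathcal T\Pi$. Also, $\|\mathcal T\|_{\rm HS}=S$ and $\|\Pi\mathcal T\|_{\rm HS}=S_0$. Since $\Sigma^{-1/2}\mathcal O$ is a contraction,
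$$
\mathcal N(Y)^2\le\tfrac12\|\mathcal T+\mathcal T^*\|_{\rm HS}^2=S^2+\operatorname{Re}\operatorname{tr}(\mathcal T\Pi\mathcal T)\le S^2+SS_0 .\qquad∎
$$

Differentiating the equation for $Ge_\omega$ gives
$$
\frac{\partial X_1}{\partial\beta_1}=-\int m(\omega)\,G(e_\omega-e^{-\beta_1t})\,dZ_1(\omega),\qquad m(\omega)=\frac{|\omega|^{1/2-H}}{\beta_1+i\omega},\tag{B.4}
$$
and $m\in L^2$. The second coordinate does not depend on $\beta_1$.

We use the van Trees inequality (Gill and Levit, 1995) in the following form. For a regular family with Fisher information at most $I$ on $\mathcal B$, the minimax quadratic risk is at least $1/(I+C_{\mathcal B})$. The constant $C_{\mathcal B}$ is the information of a fixed smooth prior vanishing at the endpoints.

**Proof of Proposition 1.** The matrix $\Sigma$ dominates $1-z$ times its block diagonal. The blocks do not depend on $z$, and they are nonsingular for large $n$ by Lemma 3. Thus $\Sigma\succ0$ and (B.1) holds.

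After multiplication by a fixed cutoff equal to one on $[0,T]$, (B.1) gives
$$
\mathfrak c(Ge_\omega)^2\le C\varepsilon^{-1}(1+|\omega|)^{2H-1},\qquad\mathfrak c(Ge^{-\beta_1t})^2\le C\varepsilon^{-1}.\tag{B.5}
$$
By (B.4) and Lemma 4, the information is at most $C/\varepsilon$. The van Trees inequality applies. ∎

**Proof of Theorem 1: lower bound.** We show that the information is at most $(1+o(1))\mathcal I_n$, uniformly on $\mathcal B$. Fix a large $K$, and then $\eta$ with $4\pi K\eta<1-2\eta$.

Call a part of (B.4) *negligible* if its $\mathcal N$-seminorm is $o(\mathcal I_n^{1/2})$. By (B.3) and Lemma 4, all slow terms are negligible. This includes the term $e^{-\beta_1t}$.

*Step 1: frequencies $|\omega|>KL$.* Put $N=L^{3/4}$, and take $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=0$ and $\psi'(0)=1$. Define
$$
y_1=\frac{e_\omega-1}{i\omega(\beta_1+i\omega)},\qquad y_0(t)=\frac{\psi(Nt)}{N(\beta_1+i\omega)}.
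$$
The function $y_1-y_0$ has zero value and slope at zero. Hence
$$
Ge_\omega=y_1-y_0+G(y_0''+\beta_1y_0').
$$
The function $y_0''+\beta_1y_0'$ is slow, and (B.2) gives
$$
\mathfrak c(y_1-y_0)^2\le C\Delta^{-a}(\omega^{-4}+\omega^{-2}N^{-3}).
$$
Using either this bound or (B.5), we obtain
$$
\int_{|\omega|>KL}|m|^2\,\mathfrak c(Ge_\omega)^2\,d\omega\le\frac CK\min\left\{\frac1{\varepsilon L},\frac1{\Delta^aL^{a+1}}\right\}+o(\mathcal I_n)\le\frac CK\,\mathcal I_n+o(\mathcal I_n),
$$
with $C$ independent of $K$ and $\eta$.

*Step 2: localization of frequencies $|\omega|\le KL$.* Let $\vartheta$ be smooth with values in $[0,1]$, equal to zero on $[0,1-2\eta]$ and to one on $[1-\eta,\infty)$. On $J$, put
$$
\theta_\omega(t)=\vartheta\{2\pi|\omega|w_J(t)/L\}.
$$
These functions are bounded in every $C^p$ and vanish unless $|\omega|\ge cL$. By the choice of $\eta$, they are supported in $[\eta,T-\eta]$. The function $(1-\theta_\omega)e_\omega$ is slow.

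Set $y=-\omega^{-2}\theta_\omega e_\omega$ and $\kappa_\omega=|\omega|^{2H-1}/\varepsilon_\omega$. Then
$$
G(\theta_\omega e_\omega)=y+\omega^{-1}G(\widetilde\theta e_\omega),
$$
where $\widetilde\theta$ is bounded in every $C^p$ and supported in $[\eta,T-\eta]$. Two integrations by parts give $\sup_{[0,T]}|G(\widetilde\theta e_\omega)|\le C\omega^{-2}$. By (B.1) and (B.2), $\mathfrak c(G(\widetilde\theta e_\omega))^2\le C\kappa_\omega$.

Since $\int_{cL\le|\omega|\le KL}|m|^2\kappa_\omega\,d\omega=O(\mathcal I_n)$, any error of squared cost $o(\kappa_\omega)$ is negligible. We may therefore replace $G(\theta_\omega e_\omega)$ by $y$.

*Step 3: two ways to produce $y$.* If $\varepsilon>0$, let $g$ be $\varepsilon^{-1/2}|\nu|^{H-1/2}$ times the Fourier transform of $y''+\beta_1y'$. Then $\mathcal O(0,g)=\mathbf y$ and
$$
\|g\|^2=\varepsilon^{-1}|\omega|^{2H-1}\{\|\theta_\omega\|^2+o(1)\}.
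$$

The second construction uses aliasing. Choose $k_0$ with $\sum_{0<|k|\le k_0}|k|^{-a}\ge2(1-\eta)\zeta(a)$. For $0<|k|\le k_0$, let $p_k$ be proportional to $|k|^{-a}$ with sum one, and let $\nu_k=2\pi k/\Delta$. Define
$$
y_2=\sum_kp_k|\nu_k|^{-\alpha}(e_{\nu_k}-1)\,y,
$$
and let $f$ be $|\nu|^{H_2-1/2}$ times the Fourier transform of $y_2''+\beta_2y_2'$. The terms $e_{\nu_k}y$ have asymptotically disjoint spectra, and the unmodulated term is of smaller order. Therefore
$$
\|f\|^2=\omega^{-4}\{\|\theta_\omega\|^2+o(1)\}\sum_kp_k^2|\nu_k|^a\le\frac{|\omega|^{2H-1}\{\|\theta_\omega\|^2+o(1)\}}{(1-\eta)\,c_a|\omega\Delta|^a}.
$$

The pair $(f,0)$ moves the second coordinate by $y_2$, which vanishes on the grid. It moves the first by
$$
z\left\{y_3(t)-y_3(0)-y_3'(0)\frac{1-e^{-\beta_1t}}{\beta_1}\right\},\qquad y_3=M(D)y_2,\qquad M(\nu)=|\nu|^\alpha\frac{\beta_2+i\nu}{\beta_1+i\nu}.
$$
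For all $\nu$, we have $|\nu_k|^{-\alpha}M(\nu+\nu_k)=1+O\{\Delta(1+|\nu|)\}$ and $|\nu_k|^{-\alpha}M(\nu)=O(|\Delta\nu|^\alpha)$. Hence
$$
y_3=y+O\{(L\Delta)^\alpha\omega^{-2}\}
$$
at every grid point, including zero.

The symbol $\nu M(\nu)$ is continuous, and its fourth derivative is integrable at infinity. Its convolution kernel is thus bounded away from the origin. As $y_2$ is supported in $[\eta,T-\eta]$, this gives $|y_3'(0)|\le C\|y_2\|_{L^1}\le C\Delta^\alpha\omega^{-2}$. Consequently, the first-coordinate entries of $\mathcal O(f,0)-\mathbf y$ are uniformly $o(\omega^{-2})$, and the other entries vanish.

*Step 4: optimal combination.* Let $\gamma=\varepsilon/\varepsilon_\omega$ and $\ell_\omega=((1-\gamma)f,\gamma g)$, omitting $g$ if $\varepsilon=0$. Then
$$
\|\ell_\omega\|^2\le(1-\eta)^{-1}\kappa_\omega\{\|\theta_\omega\|^2+o(1)\}.
$$
Since $(1-\gamma)^2\Delta^{-a}\omega^{-4}\le C\kappa_\omega$, (B.2) shows that $\mathcal O\ell_\omega-\mathbf y$ has squared cost $o(\kappa_\omega)$.

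Take $A=[-KL,KL]$ in Lemma 4. The bound $|\widehat{y_2}|\le C\omega^{-2}$ gives $\|f1_A\|\le L^C\omega^{-2}$. Hence
$$
\|\Pi\ell_\omega\|\le(1-\gamma)\|f1_A\|+\sqrt\varepsilon\,\gamma\|g\|=o(\kappa_\omega^{1/2}).
$$
Lemma 4, applied to $m(\omega)\ell_\omega$, and Step 1 now yield
$$
\mathcal N\!\left(\frac{\partial X}{\partial\beta_1}\right)\le\left\{\frac1{1-\eta}\int_A\int_0^T\frac{\theta_\omega(t)^2\,dt\,d\omega}{2\pi\,\omega^2\varepsilon_\omega}\right\}^{1/2}+\left(\frac C{\sqrt K}+o(1)\right)\mathcal I_n^{1/2}.
$$
The integrand vanishes unless $|\omega|\ge(1-2\eta)L/\{2\pi w_J(t)\}$, and $w_J\to w$ uniformly as $\eta\to0$. Let $n\to\infty$, then $\eta\to0$ using (A.3), and finally $K\to\infty$. This proves the information bound. The van Trees inequality gives $\liminf\mathcal R_n\mathcal I_n\ge1$. ∎

## Appendix C. Proof of the upper bound in Theorem 1

For $f\in C_c^\infty(0,T)$, write
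$$
\check f(\nu)=\int fe_\nu,\qquad X_j[f]=\Delta\sum_kX_j(t_k)f(t_k),\qquad A_j(f)=X_j[f]-\int X_jf .
$$

**Lemma 5.** *Suppose $\|f\|_{C^p}\le C_pL^{p+C}$ for every $p$, and put $a_j=3+2H_j$. Up to $O(n^{-\infty})$, $A_j(f)$ is an integral against $Z_j$ over $|\nu|>\pi/\Delta$. Its variance is at most $c_{a_j}\Delta^{a_j}\{\|f\|^2+O(\Delta L^C)\}$.*

**Proof.** Apply Poisson summation to (A.1). The quadrature error for $(1-e^{-\beta_jt})f$ is $O(n^{-\infty})$. The error for $(e_\nu-1)f$ is
$$
\sum_{m\ne0}\{\check f(\nu+2\pi m/\Delta)-\check f(2\pi m/\Delta)\}.
$$
For $|\nu|\le\pi/\Delta$, this is $O(n^{-\infty})\min(1,|\nu|)$. For $\nu=\lambda+2\pi m/\Delta$ with $m\ne0$ and $|\lambda|\le\pi/\Delta$, it is $\check f(\lambda)+O(n^{-\infty})$. The variance bound follows from
$$
\sum_{m\ne0}|\lambda+2\pi m/\Delta|^{-a_j}\le c_{a_j}\Delta^{a_j}(1+C\Delta|\lambda|).\qquad∎
$$

*Step 1: test functions.* Fix a small $\eta$ and a large $K$. Now take $J=(\eta,T-\eta)$, and let $\theta\in C_c^\infty(0,T)$ equal one near $\overline J$. Divide $J$ into a large fixed number of equal intervals $I$. Choose $\theta_I\in C_c^\infty(I)$ with $0\le\theta_I\le1$ and $\int\theta_I^2\ge(1-\eta)|I|$.

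Let $k=(I,\omega_k)$ range over the pairs with
$$
\omega_k\in\frac{2\pi}{|I|}\mathbb Z,\qquad\frac{(1+3\eta)L}{2\pi\inf_Iw_J}\le|\omega_k|\le KL .
$$
The number of pairs is of order $L$. The functions $\varphi_k^0=|I|^{-1/2}\theta_Ie_{-\omega_k}$ satisfy
$$
\Big\|\sum_kb_k\varphi_k^0\Big\|\le|b|.\tag{C.1}
$$

Obtain $\varphi_k$ by deleting the frequencies $|\xi|<(1+2\eta)L/2\pi$ from the expansion of $\varphi_k^0$ in Lemma 2. Then $\varphi_k-\varphi_k^0=O(L^{-\infty})$ in every $C^p$. Lemma 1(b), with $\eta'$ small, shows that $h_k=(1-\theta)\Lambda^\alpha\varphi_k$ satisfies
$$
\|h_k\|_{L^1}+\|h_k\|+\|h_k'\|\le L^Cq^{(1+\eta)/2}.\tag{C.2}
$$

The transform $\check\varphi_k^0$ decays rapidly away from $\omega_k$. Each multiplier used below therefore acts on $\varphi_k$ as multiplication by its value at the central frequency, with relative $L^2$ error $O(1/L)$. In a linear combination with $|b|=1$, these errors total $O(L^{-1/2})$.

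Opposite frequencies give conjugate statistics. All vectors below are thus unitarily equivalent to real Gaussian vectors, and we treat them as such.

*Step 2: the estimator.* Put $\psi_k=\theta\Lambda^\alpha\varphi_k$ and $s_k^2=|\omega_k|^{1-2H}\varepsilon_{\omega_k}$. Define
$$
R_k(\beta)=X_1[\varphi_k''-\beta\varphi_k']-zX_2[\psi_k''-\beta_2\psi_k'],
$$
and let $\widehat\beta$ minimize $\sum_k|R_k(\beta)/s_k|^2$. With $r_k=R_k(\beta_1)/s_k$ and $d_k=X_1[\varphi_k']/s_k$,
$$
\widehat\beta-\beta_1=\langle r,d\rangle/|d|^2 .
$$

*Step 3: the residuals.* By (A.2),
$$
\int X_j(f''-\beta_jf')=\int\check f\,|\nu|^{1/2-H_j}dZ_j .
$$
It follows that
$$
\begin{aligned}
R_k(\beta_1)={}&\sqrt\varepsilon\int\check\varphi_k|\nu|^{1/2-H}dZ_0+A_1(\varphi_k''-\beta_1\varphi_k')\\
&+z\int\check h_k|\nu|^{1/2-H_2}dZ_2-zA_2(\psi_k''-\beta_2\psi_k').
\end{aligned}\tag{C.3}
$$
The second line is $O(q^{1/2+c})$, by (C.2), Lemma 5 and $H_2>H_1$.

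Let $|b|=1$. By (C.1) and Lemma 5, the first two terms contribute to $\sum b_kr_k$ variances at most
$$
\sum_k|b_k|^2\frac{\varepsilon}{\varepsilon_{\omega_k}}+o(1)\qquad\text{and}\qquad\sum_k|b_k|^2\frac{c_a|\omega_k\Delta|^a}{\varepsilon_{\omega_k}}+o(1).
$$
Their correlation is at most $\sqrt\varepsilon$, and the two sums add to one. Hence
$$
\operatorname{cov}(r)\preceq(1+o(1))\,\mathrm{Id}.\tag{C.4}
$$

*Step 4: the regressors.* We have $X_1'(t)=\int m(\nu)(e^{i\nu t}-e^{-\beta_1t})\,dZ_1$ and $\int e^{-\beta_1t}\varphi_k=O(L^{-\infty})$. With Lemma 5, these give
$$
d_k=-\frac{V_k+O(1/L)}{i\omega_k\sqrt{\varepsilon_{\omega_k}}},\qquad V_k=\int\check\varphi_k^0\,dZ_1 .
$$
Here $\operatorname{cov}(V)\preceq\mathrm{Id}$ and $\mathbb E|V_k|^2\ge1-\eta$.

Put $S=\mathbb E|d|^2$. Then $S\asymp\mathcal I_n$ and $\operatorname{cov}(d)\preceq(CS/L)\,\mathrm{Id}$. The sum defining $S$ is a Riemann sum with frequency spacing $2\pi/|I|$. By (A.3), $\liminf S/\mathcal I_n$ can be made at least any prescribed number below one, by taking $\eta$ small, $K$ large and the partition fine.

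Next,
$$
\operatorname{cov}\{R_k(\beta_1),X_1[\varphi_l']\}=O(q^{1/2+c}).
$$
For the first term of (C.3), this holds because $Z_0$ and $Z_1$ have correlation $\sqrt\varepsilon$. For the second, the kernel of $X_1[\varphi_l']$ on $|\nu|>\pi/\Delta$ has norm at most $L^C\Delta^H$. For the remaining terms it is immediate. Thus every entry of $\operatorname{cov}(r,d)$ is $O(q^c\sqrt S)$.

*Step 5: the risk.* Wick's formula, (C.4) and the last bound give
$$
\mathbb E\langle r,d\rangle^2\le(1+o(1))S .
$$
Since $\langle r,d\rangle$ is a Gaussian polynomial of degree two, its fourth moment is $O(S^2)$.

The variable $Q=|d|^2/S$ is a combination of independent $\chi_1^2$ variables whose weights sum to one and are at most $C/L$. Therefore $Q\to1$ in probability. By concavity of the logarithm,
$$
\mathbb Ee^{-sQ}\le(1+2Cs/L)^{-L/(2C)}\qquad(s\ge0),
$$
so every negative moment of $Q$ is eventually bounded. It follows that $Q^{-2}\to1$ in $L^2(P)$. The Cauchy–Schwarz inequality now gives
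$$
\mathbb E(\widehat\beta-\beta_1)^2=S^{-2}\,\mathbb E[\langle r,d\rangle^2Q^{-2}]\le(1+o(1))/S,
$$
uniformly on $\mathcal B$. Hence $\limsup\mathcal R_n\mathcal I_n\le1$. ∎

## Appendix D. Proof of Theorem 2

Use one fixed family of test functions from Appendix C, with $L$ replaced by the known quantity $\log\{1/(\varepsilon_n+n^{-5})\}$. This is at least the original $L$ and of the same order. The error estimates of Appendix C therefore remain valid, with $q=\varepsilon_n+n^{-a}$.

For $\vartheta'=(\kappa',\alpha',\beta_1',\beta_2')$, define
$$
R_k(\vartheta')=\mu_1[\varphi_k''-\beta_1'\varphi_k']-\kappa'L^{-\alpha'}\mu_2\big[(\partial_t^2-\beta_2'\partial_t)(\theta\Lambda^{\alpha'}\varphi_k)\big].
$$
Minimize $|R(\vartheta')|^2$ over $|\kappa'|\le L$ and over compact intervals for $\alpha'\in(0,1)$ and $\beta_j'>0$ that cover $\Theta$. The true value $\vartheta$ has
$$
\kappa=zL^\alpha\frac{\sigma_1\sqrt{\Gamma_{11}}}{\sigma_2\sqrt{\Gamma_{22}}},
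$$
and it lies in this set for large $n$. For the analysis, divide all residuals by $\sigma_1\sqrt{\Gamma_{11}}\,L^{1/2-H}$.

Put $\lambda=\kappa'/\kappa$, $\gamma=\alpha'-\alpha$, $b_j=\beta_j'-\beta_j$ and $u=\nu/L$. The difference $R_k(\vartheta')-R_k(\vartheta)$ is a linear combination of four statistics, with coefficients $1-\lambda$, $\lambda\gamma$, $b_1$ and $\lambda b_2$. These statistics depend on $\vartheta'$ only through $\gamma$.

In each statistic, we may remove the quadrature error, the cutoff $\theta$ and the initial transient, and replace $Z_1$ and $zZ_2$ by $Z_2$. Each change is $O(L^{-\infty})$, and so are its derivatives in $\gamma$. The Sobolev inequality $\sup|W|^2\le C\int(|W|^2+|\partial_\gamma W|^2)\,d\gamma$ makes these bounds uniform in $\gamma$. What remains is $\int\check\varphi_k^0\,|u|^{1/2-H}g\,dZ_2$, where
$$
g=\frac{\beta_1'+i\nu}{\beta_1+i\nu}-\lambda|u|^\gamma\frac{\beta_2'+i\nu}{\beta_2+i\nu}
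=\frac{\beta_2'+i\nu}{\beta_2+i\nu}\,(1-\lambda|u|^\gamma)+\frac{i\nu(b_1-b_2)+\beta_2b_1-\beta_1b_2}{(\beta_1+i\nu)(\beta_2+i\nu)}.
$$

Introduce
$$
\mathbf e=\left(1-\lambda,\ \lambda\gamma,\ \frac{b_1-b_2}L,\ \frac{\beta_2b_1-\beta_1b_2}{L^2}\right),\qquad
\mathbf h(u)=\left(1,\ \frac{1-|u|^\gamma}\gamma,\ \frac1{iu},\ -\frac1{u^2}\right),
$$
with the second entry of $\mathbf h$ equal to $-\log|u|$ when $\gamma=0$. Because $\beta_1\ne\beta_2$, we have $|b_1|+|b_2|\le CL^2|\mathbf e|$. All four coefficients above are therefore $O(L^2|\mathbf e|)$.

The function $g$ is linear in $\mathbf e$. Its coefficient functions are smooth in $\gamma$ and affine in $\beta_2'$, and they equal $\mathbf h+O(1/L)$ on compact subsets of $\{u\ne0\}$. Evaluate them at $u_k=\omega_k/L$, as in Step 1 of Appendix C. With $V_k=\int\check\varphi_k^0\,dZ_2$, we obtain, uniformly in $\vartheta'$,
$$
R(\vartheta')-R(\vartheta)=\Xi\mathbf e+|\mathbf e|\,O_P(L^{-1/2}),\tag{D.1}
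$$
where row $k$ of $\Xi$ is $|u_k|^{1/2-H}V_k\,\mathbf h(u_k)$ and the error is measured in Euclidean norm.

The four entries of $\mathbf h$ are linearly independent on every pair of opposite intervals, uniformly for $|\gamma|\le1$. Hence $L^{-1}\mathbb E\,\Xi^*\Xi\succeq c\,\mathrm{Id}$. Since $\operatorname{cov}(V)\preceq\mathrm{Id}$, the entries of $L^{-1}\Xi^*\Xi$ and their $\gamma$-derivatives have variance $O(1/L)$. With probability tending to one, therefore, $|\Xi\mathbf e|^2\ge cL|\mathbf e|^2$ for all $\gamma$ and $\mathbf e$.

By (C.4), $\operatorname{cov}\{R(\vartheta)\}\preceq C(r_n^2/L)\,\mathrm{Id}$. By (C.3), $\operatorname{cov}\{R_k(\vartheta),V_l\}=O(q^{1/2+c})$. Wick's formula and the Sobolev inequality give
$$
|R(\vartheta)|=O_P(r_n),\qquad\sup_\gamma|\Xi^*R(\vartheta)|=O_P(r_n).
$$
At the minimizer,
$$
|R(\vartheta')-R(\vartheta)|^2\le2\,|\langle R(\vartheta),R(\vartheta')-R(\vartheta)\rangle| .
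$$
With (D.1), this yields $L|\mathbf e|^2\le|\mathbf e|\,O_P(r_n)$, so $|\mathbf e|=O_P(r_n/L)$. Thus $b_1-b_2=O_P(r_n)$ and $b_j=O_P(Lr_n)$.

For optimality, take $1-z^2=\varepsilon_n$ and vary only $\beta_1$. By Appendix B, the Fisher information is $O(r_n^{-2})$. Two values of $\beta_1$ at distance $cr_n$ therefore give laws at Hellinger distance $O(c)$. For small $c$ no test separates them consistently, which excludes a uniform error of order $o_P(r_n)$. ∎
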